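# A note on distribution-free uniform in bandwidth bounds for the kernel distribution function estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a uniform in bandwidth exponential inequality for the kernel distribution function estimator. It holds for every distribution and sample size, has the optimal exponent, and has a remainder that can be bounded from the data. If the kernel has a finite mean, it yields consistency uniformly over all distributions, continuous or not, and over all bandwidths up to the cross-validation bandwidth. The finite mean is also necessary. For kernels with a bounded density, zero mean and finite variance, the worst-case expected uniform error over this range is of exact order $n^{-4/9}$, and we identify the constant.

*Keywords:* Cross-validation; Data-dependent bandwidth; Dvoretzky–Kiefer–Wolfowitz inequality; Kernel estimator; Uniform in bandwidth consistency

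## 1. Introduction

Uniform in bandwidth (UiB) theorems control a smoothing method over a whole range of bandwidths, and so apply when the bandwidth is chosen from the data. Einmahl and Mason (2005) developed this approach for density and regression estimators. For distribution functions, exponential bounds and UiB limit laws were obtained by Giné and Nickl (2009) and Mason and Swanepoel (2011, 2013), respectively.

Let $X_1,\dots,X_n$ be independent with distribution function $F$, and let $\Delta$ be the indicator of $[0,\infty)$. Fix a distribution function $L\ne\Delta$. The estimator of Nadaraya (1964) is

$$F_{nh}(x)=\frac1n\sum_{i=1}^nL\Big(\frac{x-X_i}{h}\Big),\qquad h>0,$$

and $F_{n0}$ is the empirical distribution function $F_n$. With $\|\cdot\|$ the supremum norm, put

$$D_n(H)=\sup_{0\le h\le H}\|F_{nh}-F\|.$$

Chacón and Rodríguez-Casal (2010, Theorem 3) proved that, for continuous $F$ and non-random $h_n\to0$,

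$$\mathbb P(D_n(h_n)>\varepsilon)\le2e^{-n\varepsilon^2/2},\qquad n\ge n_0.\tag{1}$$

Here $n_0$ depends on $\varepsilon$ and on the unknown $F$. For a prescribed positive sequence $h_n$, they also showed that continuity is needed, and Zieliński (2007) showed that in general the dependence on $F$ is unavoidable. Moreover, to apply (1) to a bandwidth selector one must first prove that the selector tends to zero.

Our main result (Theorem 1) holds for all $F$, all $n$ and all $H$ simultaneously, and leads to (1) with an exponent four times larger. Its main use is to remove all three limitations when the range ends at the cross-validation bandwidth $\hat h_n$ of Bowman et al. (1998). Theorem 2 shows that

$$\sup_F\mathbb P(D_n(\hat h_n)>\varepsilon)\le2e^{-2n\varepsilon^2},\qquad n\ge n_0(\varepsilon,L),$$

for every $\varepsilon>0$ if and only if $L$ has a finite mean. For kernels with a bounded density, zero mean and finite variance, Theorem 3 gives the exact asymptotics of the worst-case expected error. Its order is $n^{-4/9}$, rather than the $n^{-1/2}$ suggested by the smooth case.

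## 2. Main results

### 2.1. A UiB result

Let $Z$ have distribution function $L$, and write $S_hg(x)=\mathbb Eg(x-hZ)$, so that $F_{nh}=S_hF_n$. For a distribution function $G$ and $h>0$, define

$$R_G(h)=\frac1h\int(S_hG-G)^2,\qquad r_G(h)=\sup_{x}\frac1h\int_x^{x+h}(S_hG-G)^2,$$

and set both to zero at $h=0$. Clearly $r_G(h)\le\min\{R_G(h),\|S_hG-G\|^2\}$. The local version $r_G$ accommodates kernels for which $R_G$ is infinite. The probability space is taken to be complete, so the suprema below are measurable.

We call $L$ *regular* if it has a bounded density $K$, zero mean and finite variance $\sigma^2$. Let $\mathcal U$ be the set of right-continuous functions $u$ such that $x+u(x)$ is nondecreasing and $\int u^2\le1/3$. For regular $L$, put

$$c=\Big(\frac{81}{32\sigma^2}\Big)^{2/9},\qquad\Lambda=\sup\{\|S_hu-u\|:u\in\mathcal U,\ h>0\}.$$

We show in Section 3 that $1\le\Lambda\le2^{2/3}$.

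**Theorem 1.** *Let $L\ne\Delta$ be any distribution function, and let $\rho$ stand for $r$ or $R$. There is a smallest nondecreasing function $\omega_\rho\ge0$, depending only on $L$, such that*

$$\mathbb P\Big(D_n(H)>\varepsilon+\omega_\rho\big(\min\{\rho_F(H),\rho_{F_n}(H)\}\big)\text{ for some }H\ge0\Big)\le2e^{-2n\varepsilon^2}\tag{2}$$

*for every distribution function $F$, every $n\ge1$ and every $\varepsilon>0$. It has the following properties.*

(i) *$\omega_R(s)\le\omega_r(s)\to0$ as $s\to0$.*

(ii) *If $L$ is regular, then $\omega_R(s)\sim\Lambda c\,s^{4/9}$ as $s\to0$.*

**Corollary 1.** *Let $H_n\ge0$ be possibly random, with $\min\{r_F(H_n),r_{F_n}(H_n)\}\le s_n$ for some constants $s_n\to0$. For each $\varepsilon>0$ there is an $n_0$, depending only on $\varepsilon$, $L$ and $(s_n)$, such that*

$$\mathbb P(D_n(H_n)>\varepsilon)\le2e^{-2n\varepsilon^2},\qquad n\ge n_0.$$

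**Remark 1.** If $F$ is continuous and $h_n\to0$, then $r_F(h_n)\le\|S_{h_n}F-F\|^2\to0$. Thus Corollary 1 contains (1), for every kernel. No constant larger than 2 in the exponent works for all $\varepsilon$: at a point with $F(x)=1/2$, the large deviation rate of $F_n(x)$ is $2\varepsilon^2+O(\varepsilon^4)$.

**Remark 2.** Adding a bias term to the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality is the method of Chacón and Rodríguez-Casal (2010); see also Adell et al. (2026, Theorem 4.1). The better exponent alone follows from that method and Reeve (2024). The new content of Theorem 1 is (i) and (ii): an observable quadratic quantity at the single bandwidth $H$ controls the uniform error at every smaller bandwidth, whatever $F$ is.

### 2.2. An equivalence theorem

For $n\ge2$, the criterion of Bowman et al. (1998) is

$$\mathrm{CV}(h)=\frac1n\sum_{i=1}^n\int\{\Delta(x-X_i)-F_{nh}^{-i}(x)\}^2\,dx,$$

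where $F_{nh}^{-i}$ is computed without $X_i$. We assume that $\int(L-\Delta)^2<\infty$, which is what makes the criterion finite. It then attains its minimum on $[0,\infty)$. Let $\hat h_n$ be any Borel measurable choice of minimizer.

**Theorem 2.** *If $L\ne\Delta$ and $\int(L-\Delta)^2<\infty$, each of the following conditions implies the others.*

(i) *$\|F_{n\hat h_n}-F\|\to0$ in probability for every continuous $F$.*

(ii) *$D_n(\hat h_n)\to0$ completely for every $F$.*

(iii) *For each $\varepsilon>0$ there is $n_0(\varepsilon,L)$ such that $\mathbb P(D_n(\hat h_n)>\varepsilon)\le2e^{-2n\varepsilon^2}$ for all $F$ and all $n\ge n_0$.*

(iv) *$\mu=\int|z|\,dL(z)<\infty$.*

*In that case, for all $F$, $n\ge2$ and $\varepsilon>0$,*

$$\mathbb P\Big(D_n(\hat h_n)>\varepsilon+\omega_R\Big(\frac{\mu}{n-1}\Big)\Big)\le2e^{-2n\varepsilon^2}.\tag{3}$$

**Remark 3.** Distribution-free bounds are available for bandwidths designed to keep $F_{nh}$ uniformly close to $F_n$. Examples are the smallest spacing (Zieliński, 2007) and the discrepancy principle (see Mildenberger, 2011). Theorem 2 concerns an unmodified least squares selector, with no restriction on its search interval. It is compatible with the negative result for discontinuous $F$: when $\mu<\infty$ and $F$ has an atom, (6) and (12) below show that almost surely $\hat h_n=0$ eventually.

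**Remark 4.** There is a non-random counterpart. Suppose $F$ and $L$ have finite means, and the mean integrated squared error at $H$ is at most that at $0$, as it is for the optimal bandwidth. Taking expectations in (11) below with $n+1$ observations, and using Jensen's inequality, gives $R_F(H)\le\mu/n$. So (iii) and (3) also hold with $H$ in place of $\hat h_n$.

### 2.3. The exact rate

For regular kernels the remainder in (3) is of order $n^{-4/9}$. This order is attained. Put $\psi=\int L(1-L)$.

**Theorem 3.** *If $L$ is regular, then*

$$\lim_{n\to\infty}n^{4/9}\sup_F\mathbb ED_n(\hat h_n)=\Lambda c\,\psi^{4/9},\qquad\lim_{n\to\infty}n^{4/9}\sup_F\mathbb E\|F_{n\hat h_n}-F\|=c\,\psi^{4/9}.$$

*The suprema may be taken over all distribution functions, or only over those with a compactly supported $C^\infty$ density.*

For the Gaussian kernel the second limit is $\{81/(32\pi)\}^{2/9}\approx0.953$. The least favourable $F$ changes with $n$, but the exponent cannot be improved for fixed $F$ either.

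**Corollary 2.** *Let $L$ be regular and $\eta_n\to0$. For all densities in a dense $G_\delta$ subset of the space of probability densities with the $L_1$ metric,*

$$\limsup_{n\to\infty}\mathbb P\big(\|F_{n\hat h_n}-F\|>\eta_nn^{-4/9}\big)=1.$$

*In particular, the cross-validated estimator is not $\sqrt n$-consistent in the uniform distance at a generic density.*

## 3. Proofs

Write

$$B_G(H)=\sup_{0\le h\le H}\|S_hG-G\|,\qquad Q_G(H)=\sup_x\{G(x+H)-G(x^-)\}.$$

Replacing $G$ by $G(H\,\cdot)$ reduces statements about $B_G,Q_G,r_G,R_G$ at $H>0$ to the case $H=1$. The characteristic function of $L$ is $\kappa$. Constants $C$ may change from line to line.

We use two published bounds, valid for all $F$, $n$ and $t>0$. The DKW inequality states that $\mathbb P(\|F_n-F\|>t)\le2e^{-2nt^2}$ (Massart, 1990). Corollary 2 of Reeve (2024), applied to $\pm X_i$, improves the right-hand side to $2\exp(-2nt^2-4nt^4/9)$.

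**Proof of Theorem 1, except part (ii).** Define $\omega_\rho(s)=\sup\{B_G(1):\rho_G(1)\le s\}$, with $\sup\emptyset=0$. Since $S_h$ is a contraction,

$$D_n(H)\le\|F_n-F\|+\min\{B_F(H),B_{F_n}(H)\},\tag{4}$$

and the DKW inequality gives (2). Suppose another nondecreasing $\omega\ge0$ satisfies (2), and take $F$ with $\rho_F(1)\le s$. As $D_n(1)\to B_F(1)$ almost surely, we get $B_F(1)\le\omega(s)$. Hence $\omega_\rho\le\omega$.

Clearly $\omega_R\le\omega_r$. For every integer $M\ge1$,

$$B_G(1)\le MQ_G(1)+\mathbb P(|Z|>M).\tag{5}$$

So (i) follows once we show that, for any sequence of distribution functions,

$$r_{G_k}(1)\to0\quad\Longrightarrow\quad Q_{G_k}(1)\to0.\tag{6}$$

Suppose not. After translating and passing to a subsequence, $G_k(1)-G_k(0^-)$ is bounded away from zero. By Helly's theorem we may also assume that $G_k\to G$ almost everywhere, with $G$ bounded, nondecreasing, right-continuous and nonconstant.

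By Fubini's theorem and dominated convergence, $S_1G_k-G_k\to S_1G-G$ in $L_2$ of every bounded interval. Thus $S_1G=G$ almost everywhere, and everywhere by right continuity. The Fourier transform $\varphi$ of the nonzero finite measure $dG$ then satisfies $\varphi\kappa=\varphi$. Hence $\kappa=1$ near zero, which forces $L=\Delta$, a contradiction. The last step also shows that $B_G(1)>0$ for every distribution function $G$. □

**Proof of Corollary 1.** By (4), $D_n(H_n)\le\|F_n-F\|+\omega_r(s_n)$. Put $t=\varepsilon-\omega_r(s_n)$. For large $n$ we have $t>0$ and $2t^2+4t^4/9\ge2\varepsilon^2$, so Reeve's bound applies. □

For part (ii), assume that $L$ is regular. We first study $\mathcal U$ by the classical argument comparing the Kolmogorov and Cramér–von Mises distances. If $u\in\mathcal U$ and $u(x)=t>0$, then $u(x+y)\ge t-y$ for $0\le y\le t$. This interval contributes at least $t^3/3$ to $\int(u^+)^2$. Negative values are treated likewise, to the left of $x$. Hence $u$ vanishes at infinity and

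$$\|u^+\|^3+\|u^-\|^3\le1.$$

It follows that $\|u\|\le1$ and $\|S_hu-u\|\le\|u^+\|+\|u^-\|\le2^{2/3}$. The function $u(x)=(1-x)\mathbb I(0\le x\le1)$ belongs to $\mathcal U$, has $\|u\|=1$, and satisfies $\|S_hu\|\to0$ as $h\to\infty$. So $1\le\Lambda\le2^{2/3}$.

**Lemma 1.** *Let $L$ be regular. As $s\to0$, uniformly over all $G$ and $H>0$ with $R_G(H)\le s$,*

$$Q_G(H)=O(s^{1/3}),\qquad\|S_HG-G\|\le(c+o(1))s^{4/9},\qquad B_G(H)\le(\Lambda c+o(1))s^{4/9}.$$

*Proof.* Take $H=1$, and let $\varphi$ be the characteristic function of $G$. Since $S_1G-G$ is the convolution of $L-\Delta$ with $dG$, Parseval's identity gives (cf. Chacón et al., 2014)

$$R_G(1)=\frac1{2\pi}\int|\varphi(t)|^2\,|1-\kappa(t)|^2\,t^{-2}\,dt.\tag{7}$$

We have $1-\kappa(t)\sim\sigma^2t^2/2$ at zero, $\kappa(t)\to0$ at infinity, and $\kappa(t)\ne1$ for $t\ne0$. In particular $|1-\kappa(t)|\ge C^{-1}\min(t^2,1)$.

Fix $\theta\in(0,1]$. We claim that there are $\lambda,\eta>0$ such that

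$$\frac{\sigma^4}{4}t^4e^{-\lambda^2t^2}+\big(1-e^{-\eta^2t^2/2}\big)^2\le(1+\theta)|1-\kappa(t)|^2,\qquad t\in\mathbb R.\tag{8}$$

Choose $0<t_0<t_1$ so that $(1+\theta/2)|1-\kappa|^2$ is at least $\sigma^4t^4/4$ on $|t|\le t_0$ and at least 1 on $|t|\ge t_1$. After division by $|1-\kappa|^2$, the first term of (8) tends to zero uniformly on $|t|\ge t_0$ as $\lambda\to\infty$. The second tends to zero uniformly on $0<|t|\le t_1$ as $\eta\to0$. This proves the claim. Constants may now depend on $\theta$.

Let $N_\eta$ and $g_\eta$ be the distribution function and density of the convolution of $dG$ with the $N(0,\eta^2)$ law, and define $g_\lambda$ likewise. Put

$$v=G-N_\eta,\qquad m=\|g_\eta\|,\qquad m_0=\|g_\lambda\|.$$

By (7) and (8), $\frac14\sigma^4\|g_\lambda'\|_2^2+\|v\|_2^2\le(1+\theta)s$. Also

$$2m_0^{3/2}\le\int\big|(g_\lambda^{3/2})'\big|\le\tfrac32\|g_\lambda'\|_2,$$

which is an inequality of Sz.-Nagy (1941). Therefore

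$$\tfrac49\sigma^4m_0^3+\|v\|_2^2\le(1+\theta)s.\tag{9}$$

Fourier inversion, the Cauchy–Schwarz inequality and (7) give $\|g_\eta-g_\lambda\|+\|g_\eta'\|\le C\sqrt s$, because the functions

$$\frac{t\,(e^{-\eta^2t^2/2}-e^{-\lambda^2t^2/2})}{1-\kappa(t)}\quad\text{and}\quad\frac{t^2e^{-\eta^2t^2/2}}{1-\kappa(t)}$$

are square integrable. So $m\le m_0+C\sqrt s$. By Taylor's formula, $\|S_hN_\eta-N_\eta\|\le C\sqrt s$ for $h\le1$.

Define $a>0$ by $a^3=3m\|v\|_2^2$. From (9),

$$a^3\le\max_{y\ge0}3y\big\{(1+\theta)s-\tfrac49\sigma^4y^3\big\}+Cs^{3/2}=c^3\{(1+\theta)s\}^{4/3}+Cs^{3/2}.$$

Since $mx+v(x)$ is nondecreasing, the function $a^{-1}v(ax/m)$ belongs to $\mathcal U$. Thus $\|v\|\le a$ and $\|S_hv-v\|\le\Lambda a$ for all $h$. Moreover $\|S_1v\|\le\|K\|_2\|v\|_2\le C\sqrt s$. We conclude that

$$Q_G(1)\le m+2a,\qquad\|S_1G-G\|\le a+C\sqrt s,\qquad B_G(1)\le\Lambda a+C\sqrt s.$$

As $m=O(s^{1/3})$ by (9) and $\theta$ is arbitrary, the lemma follows. □

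We now construct distributions that nearly attain these bounds. Let $\mathcal U_0$ consist of the compactly supported $C^\infty$ members of $\mathcal U$ with $\min u'>-1$. Every $u\in\mathcal U$ is a bounded pointwise limit of members of $\mathcal U_0$. Indeed, put $\tilde u=\operatorname{sign}(u)(|u|-\theta)^+$, which lies in $\mathcal U$ and has compact support. Then take $(1-\theta)\int\tilde u(x+\theta y)w(y)\,dy$, where $w$ is a $C^\infty$ density supported in $[0,1]$, and let $\theta\downarrow0$. Consequently

$$\sup_{u\in\mathcal U_0}\|u\|=1,\qquad\sup_{u\in\mathcal U_0,\ t>0}\|S_tu-u\|=\Lambda.\tag{10}$$

**Lemma 2.** *Let $L$ be regular, and let $G_0$ have a compactly supported $C^\infty$ density $f_0$ with $m=f_0(0)>0$. Put*

$$J=\|f_0'\|_2^2,\qquad\tau=(\sigma^4J)^{-1/3},\qquad\alpha_0=(9m\tau/4)^{1/3}.$$

*Fix $u\in\mathcal U_0$ and $0<\alpha<\alpha_0$, and set*

$$a=\alpha s^{4/9},\qquad H=\tau s^{1/3},\qquad p(x)=a\,u(mx/a),\qquad G^s=G_0+p.$$

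*There are $\beta,C>0$ such that, for all small $s$, $G^s$ is a distribution function with a compactly supported $C^\infty$ density bounded by $C$, and*

(a) *$R_{G^s}(H)\le(1-\beta)s$;*

(b) *$\|S_hG^s-G^s\|\ge a\|S_{hm/a}u-u\|-Ch^2\ge a\|u\|-Ca^2/h-Ch^2$ for all $h>0$.*

*Furthermore, $f_0$ can be chosen with $\alpha_0$ arbitrarily close to $c$.*

*Proof.* The derivative $f_0(x)+mu'(mx/a)$ is bounded. It is nonnegative for small $s$, because $\min u'>-1$ and the support of $p$ shrinks to zero.

We have $\|S_hG_0-G_0\|\le Ch^2$, $\|p\|_1\le Ca^2$ and $\|S_hp\|\le\|K\|\,\|p\|_1/h$. These give (b).

For (a), write $S_HG^s-G^s=(S_HG_0-G_0)-p+S_Hp$. Parseval's identity and dominated convergence give

$$\|S_HG_0-G_0\|_2^2\sim\sigma^4JH^4/4=Hs/4,$$

while $\|p\|_2^2\le a^3/(3m)=\frac34(\alpha/\alpha_0)^3Hs$. The inner product of these two functions is $O(H^2a^2)=O(s^{14/9})$. Finally, $\|S_Hp\|_2^2\le\|K\|_2^2\|p\|_1^2/H=O(s^{13/9})$. The last two quantities are $o(Hs)$, so (a) follows.

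For the last claim, note that $\alpha_0^3=\frac94\sigma^{-4/3}(m^3/J)^{1/3}$ equals $c^3$ when $m^3/J=9/16$. The density $\frac32\{(1-|x|)^+\}^2$ has this ratio, and its mollifications approach it. □

**Proof of Theorem 1(ii).** Lemma 1 gives the upper bound. For the lower bound, fix $t>0$ and take $h=ta/m$ in Lemma 2. Then $h\le H$ for small $s$, so

$$\liminf_{s\to0}s^{-4/9}\omega_R(s)\ge\alpha\|S_tu-u\|.$$

By (10), the right-hand side can be made arbitrarily close to $\Lambda c$. □

**Proof of Theorem 2.** Put $A=L-\Delta$ and $\gamma=\|A\|_2^2>0$, and define

$$T(y)=\mathbb E\min(|Z|,|y|),\qquad T_n(h)=\binom n2^{-1}\sum_{i<j}T\Big(\frac{X_i-X_j}{h}\Big).$$

Let $e_i=\Delta(\cdot-X_i)$ and $d_i=A((\cdot-X_i)/h)$, with averages $\bar e$ and $\bar d$. Then

$$e_i-F_{nh}^{-i}=-\bar d+\frac{n(e_i-\bar e)+(d_i-\bar d)}{n-1}.$$

The fraction averages to zero over $i$. So $\mathrm{CV}(h)\ge\|\bar d\|_2^2=hR_{F_n}(h)$, which tends to infinity with $h$ because $R_{F_n}(h)\to\gamma$. The $d_i$ depend continuously on $h$ in $L_2$ and tend to zero as $h\to0$. Hence CV is continuous on $[0,\infty)$ and has a minimizer.

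If $X_j-X_i=hy\ge0$, then $\langle e_i-e_j,d_i-d_j\rangle=h\int_0^yA-h\int_{-y}^0A=-hT(y)$. Therefore

$$\frac1n\sum_i\langle e_i-\bar e,d_i-\bar d\rangle=-\frac{n-1}{2n}\,hT_n(h),\qquad\frac1n\sum_i\|d_i-\bar d\|_2^2=h\{\gamma-R_{F_n}(h)\}.$$

Expanding the squares in CV gives the identity

$$W_n(h):=\frac{\mathrm{CV}(h)-\mathrm{CV}(0)}{h}=R_{F_n}(h)+\frac{\gamma-R_{F_n}(h)}{(n-1)^2}-\frac{T_n(h)}{n-1},\tag{11}$$

in which $0\le R_{F_n}(h)\le\gamma$.

Assume (iv). Since $T_n\le\mu$ and $\mathrm{CV}(\hat h_n)\le\mathrm{CV}(0)$, every sample satisfies

$$R_{F_n}(\hat h_n)\le\frac{\mu}{n-1}.\tag{12}$$

Theorem 1 now gives (3), and Corollary 1 gives (iii). The implications (iii) ⇒ (ii) ⇒ (i) are immediate.

It remains to show that (i) fails when $\mu=\infty$. The function $hT(y/h)=\mathbb E\min(h|Z|,|y|)$ is nondecreasing in $h$. So (11) yields

$$\inf_{0\le h\le1}\mathrm{CV}(h)-\mathrm{CV}(2)\ge\frac{2T_n(2)-T_n(1)}{n-1}-2\gamma.\tag{13}$$

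The numerator is the average of $\chi(|X_i-X_j|)$ over pairs, where

$$\chi(y)=2T(y/2)-T(y)=\int_0^{y/2}\mathbb P(t<|Z|\le t+y/2)\,dt.$$

This function is nonnegative, nondecreasing and tends to $\mu=\infty$. Choose $0<y_2<y_3<\cdots\to\infty$ with $\chi(y_n/2)\ge\gamma n^3$. Take a continuous $F$ with $F(y_n)=1-n^{-1/2}$.

By the Borel–Cantelli lemma, almost surely $\max_{i\le n}X_i>y_n$ and $X_1\le y_n/2$ for all large $n$. This pair alone makes the right-hand side of (13) positive, so $\hat h_n>1$ eventually.

For $h>1$ we have $0<B_F(1)\le B_F(h)\le\omega_r(\|S_hF-F\|^2)$. By Theorem 1(i), $\inf_{h>1}\|S_hF-F\|>0$. Since

$$\big|\,\|F_{nh}-F\|-\|S_hF-F\|\,\big|\le\|F_n-F\|\quad\text{for all }h\ge0,\tag{14}$$

we obtain $\liminf_n\|F_{n\hat h_n}-F\|>0$ almost surely. □

The constants in Theorem 3 require us to replace $\mu$ in (12) by $\psi=\mu-\gamma$, and $R_{F_n}$ by $R_F$. The following expansion is in the spirit of Stone (1984), but it is uniform over all distributions.

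**Lemma 3.** *Let $L$ be regular, $q=n^{-1/4}$ and $\mathcal H_n=\{h>0:Q_F(h)\le q\}$. Then $\sup_F\mathbb E\xi_n\to0$, where*

$$\xi_n=\sup_{h\in\mathcal H_n}\frac{|W_n(h)-R_F(h)+\psi/n|}{R_F(h)+1/n}.$$

*Proof.* Constants here depend only on $L$. We may assume that the interval $\mathcal H_n$ is nonempty. Let $\Gamma(y)=\int A(z)A(z+y)\,dz$ and $\Gamma_h(x,y)=\Gamma((x-y)/h)$. Write $U_n(g)$ for the $U$-statistic with symmetric kernel $g$. Then

$$R_{F_n}(h)=\frac\gamma n+\frac{n-1}{n}U_n(\Gamma_h),\qquad\mathbb EU_n(\Gamma_h)=R_F(h).$$

By (11),

$$W_n(h)-R_F(h)+\frac\psi n=\frac{n-1}{n}\{U_n(\Gamma_h)-R_F(h)\}-\frac{R_F(h)}{n}+\frac{\mu-T_n(h)}{n-1}+O(n^{-2}).$$

The quantity $\mu-T_n(h)$ is nonnegative and nondecreasing in $h$. For $h\in\mathcal H_n$ and any integer $M\ge1$, its mean is at most $2M\mu q+\mu-T(M)$. By monotone convergence its supremum over $\mathcal H_n$ obeys the same bound, so it tends to zero in mean, uniformly in $F$. It remains to treat $U_n(\Gamma_h)$.

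*A moment bound.* Write $[Y]=(\mathbb E|Y|^{32})^{1/32}$. For independent centred variables, the inequality of Rosenthal (1970) states that

$$\Big[\sum Y_i\Big]\le C\Big(\sum\mathbb EY_i^2\Big)^{1/2}+C\Big(\sum\mathbb E|Y_i|^{32}\Big)^{1/32}.$$

For martingale differences, the square function inequality (Burkholder, 1973) and Minkowski's inequality give $[\sum Y_j]\le C(\sum[Y_j]^2)^{1/2}$.

Suppose $|g|\le C$ and $\sup_x\mathbb E|g(x,X_1)|\le Cq$. Put $g_1(x)=\mathbb Eg(x,X_1)$, $g_0=\mathbb Eg_1(X_1)$ and $g_2(x,y)=g(x,y)-g_1(x)-g_1(y)+g_0$. Hoeffding's decomposition is

$$U_n(g)-g_0=\frac2n\sum_i\{g_1(X_i)-g_0\}+\binom n2^{-1}\sum_jY_j,\qquad Y_j=\sum_{i<j}g_2(X_i,X_j).$$

The $Y_j$ are martingale differences. Rosenthal's inequality, conditionally on $X_j$, gives $[Y_j]\le C\sqrt{nq}$. Apply it also to the first sum, using $|g_1|\le Cq$ and $n^{1/32}q\le\sqrt q$. We obtain

$$[U_n(g)-g_0]\le C\{\mathbb Eg_1(X_1)^2/n\}^{1/2}+C\sqrt q/n.\tag{15}$$

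*A fixed bandwidth.* The function $\Gamma$ is even, vanishes at infinity, and is absolutely continuous with $\Gamma'(y)=\mathbb EA(Z-y)-A(-y)$. As $\sigma^2<\infty$, we have $\int(1+|y|)|\Gamma'(y)|\,dy<\infty$. Hence $V(y)=\int_{|y|}^\infty|\Gamma'|$ is bounded and integrable, and $|\Gamma|\le V$.

Both $V$ and $|A|$ are monotone on each half-line. Summing over intervals of length $h$ therefore gives

$$\sup_x\mathbb E\,(V+|A|)\Big(\frac{x-X_1}{h}\Big)\le Cq,\qquad h\in\mathcal H_n.\tag{16}$$

For $g=\Gamma_h$ we have $g_1(x)=h^{-1}\int A((z-x)/h)\,(S_hF-F)(z)\,dz$. By the Cauchy–Schwarz inequality and $\|A\|_1=\mu$,

$$g_1(x)^2\le\frac\mu h\int\Big|A\Big(\frac{z-x}{h}\Big)\Big|\,(S_hF-F)^2(z)\,dz.$$

So $\mathbb Eg_1(X_1)^2\le CqR_F(h)$ by (16), and (15) yields

$$[U_n(\Gamma_h)-R_F(h)]\le C\sqrt q\,\{R_F(h)+1/n\},\qquad h\in\mathcal H_n.\tag{17}$$

*All bandwidths.* The function $h\mapsto\mathbb EV((X_1-X_2)/h)$ is bounded and nondecreasing. Split $\mathcal H_n$ into at most $Cn^2$ intervals $I$ on each of which it varies by at most $n^{-2}$. Choose $h_I\in I$ and put

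$$g^I(x,y)=\sup_{h\in I}V\Big(\frac{x-y}{h}\Big)-\inf_{h\in I}V\Big(\frac{x-y}{h}\Big).$$

Then $|\Gamma_h-\Gamma_{h_I}|\le g^I$ for $h\in I$. By monotone convergence and (16), $g^I_0\le n^{-2}$ and $0\le g^I_1\le Cq$. Hence (15) gives $[U_n(g^I)]\le C\sqrt q/n$.

For $h\in I$ we have $|R_F(h)-R_F(h_I)|\le n^{-2}$ and

$$|U_n(\Gamma_h)-R_F(h)|\le|U_n(\Gamma_{h_I})-R_F(h_I)|+U_n(g^I)+n^{-2}.$$

Use (17) and sum the 32nd moments over the intervals. This gives

$$\Big[\sup_{h\in\mathcal H_n}\frac{|U_n(\Gamma_h)-R_F(h)|}{R_F(h)+1/n}\Big]\le Cn^{1/16}\sqrt q=Cn^{-1/16}.\qquad\square$$

**Proof of Theorem 3.** If $\hat h_n>0$, then (12) and Lemma 1 give

$$Q_F(\hat h_n)\le Q_{F_n}(\hat h_n)+2\|F_n-F\|\le Cn^{-1/3}+2\|F_n-F\|.$$

Fix $\theta\in(0,1)$. By the DKW inequality and Lemma 3, the event

$$\Omega_n=\big\{\hat h_n\in\mathcal H_n\cup\{0\},\ \xi_n\le\theta\big\}$$

has probability tending to one, uniformly in $F$.

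*Upper bounds.* On $\Omega_n$, either $\hat h_n=0$ or $W_n(\hat h_n)\le0$. In both cases

$$R_F(\hat h_n)\le\frac{\psi+\theta}{(1-\theta)n}.$$

On this event we apply Lemma 1 to $F$, together with (14). Off it, both errors are at most $\|F_n-F\|+Cn^{-4/9}$, by (4), (12) and Lemma 1. Since $\mathbb E\|F_n-F\|\le Cn^{-1/2}$, letting $n\to\infty$ and then $\theta\to0$ gives both upper bounds.

*Lower bounds.* Take $F=G^s$ from Lemma 2, with $s=\psi/n$. As $Q_F(H)\le CH$, we have $H\in\mathcal H_n$ for large $n$. If $\theta$ is small enough, Lemma 2(a) shows that $W_n(H)\le-\beta s/2$ on $\Omega_n$. By (11),

$$-\frac{\mu\hat h_n}{n-1}\le\mathrm{CV}(\hat h_n)-\mathrm{CV}(0)\le-\frac{\beta sH}{2},$$

so $\hat h_n\ge C^{-1}n^{-1/3}$. Also $Q_F(h)\ge Q_{G_0}(h)-2a\ge C^{-1}\min(h,1)-2a$. Hence $\hat h_n\in\mathcal H_n$ implies $\hat h_n\le Cn^{-1/4}$.

Fix $t>0$. For large $n$ we have $ta/m\le\hat h_n$ on $\Omega_n$. Apply Lemma 2(b) and (14) at $h=\hat h_n$ and at $h=ta/m$. On $\Omega_n$ this gives

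$$\|F_{n\hat h_n}-F\|\ge a\|u\|-Cn^{-1/2}-\|F_n-F\|,\tag{18}$$

$$D_n(\hat h_n)\ge a\|S_tu-u\|-Cn^{-1/2}-\|F_n-F\|.$$

Here $a=\alpha\psi^{4/9}n^{-4/9}$, and $\alpha$ can be chosen arbitrarily close to $c$. Taking expectations and using (10) completes the proof. □

**Proof of Corollary 2.** We may assume that $\eta_n\ge1/\log n$. For $N\ge2$, let $O_N$ be the set of densities $f$ such that, for some $n\ge N$,

$$\mathbb P_f\big(\|F_{n\hat h_n}-F_n\|>2\eta_nn^{-4/9}\big)>1-1/N.$$

The event does not depend on $f$, and its probabilities under $f$ and $g$ differ by at most $n\|f-g\|_1$. So $O_N$ is open.

Take any $f_0$ as in Lemma 2 and any nonzero $u\in\mathcal U_0$. By (18), the density of $G^{\psi/n}$ lies in $O_N$ for large $n$. Its $L_1$ distance from $f_0$ is $a\|u'\|_1\to0$. Such densities $f_0$ are dense, so $O_N$ is dense.

By Baire's theorem, $\bigcap_NO_N$ is a dense $G_\delta$ set. Its members have the stated property, because $\|F_n-F\|=o_{\mathbb P}(\eta_nn^{-4/9})$. □
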